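# Near-Tight Bounds for Gossip-Based MST on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum spanning tree (MST) problem in the gossip model, where a node calls one neighbor per round and messages have $\operatorname{polylog} n$ bits. Dufoulon, Moses Jr. and Pandurangan [PODC 2026] compute an MST in this model in $\tilde O(D+\sqrt n)$ rounds on graphs of diameter $D$. They also show that spanning trees, leader election and aggregation are much faster when the conductance or weak conductance is large. We determine how much of this speedup extends to MST.

1. On graphs with conductance at least a small constant and maximum degree at most $\Delta$, where $\Delta\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, MST takes $\tilde\Theta(\min\{\sqrt\Delta,\,n^{1/4}\})$ rounds. In CONGEST, these graphs need only $n^{o(1)}$ rounds. Our lower bound holds for randomized algorithms that know the topology. Our algorithm is randomized and assumes polynomially bounded weights. Its nodes know their neighbors' IDs, $n$, and the bounds on conductance and degree.
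2. On graphs of diameter three, gossip needs $\tilde\Omega(n^{1/3})$ rounds, while $\tilde O(n^{1/4})$ rounds suffice in CONGEST.
3. For every constant $c>1$, weak conductance $\Phi_c=\Omega(1/\log n)$ gives no polynomial speedup: $\tilde\Omega(\sqrt n)$ rounds are still needed.

## 1 Introduction

In the *minimum spanning tree* problem, the edges of a connected network $G=(V,E)$ carry weights, and every node must find out which of its edges belong to a lightest spanning tree. We write $n=|V|$ and $D$ for the diameter. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides $\operatorname{polylog} n$ factors.

We study this problem under *gossip* communication, where a node initiates one contact per round. With large messages this restriction costs only polylogarithmic factors [4]. With small messages its cost is much less well understood.

Dufoulon, Moses Jr. and Pandurangan [8] gave two small-message gossip algorithms for rumor spreading. One runs in $O(c\log n/\Phi_c)$ rounds, where $\Phi_c$ is the *weak conductance* of Censor-Hillel and Shachnai [5] and $\Phi_1$ is the usual conductance. The other runs in $\tilde O(D+\sqrt n)$ rounds on every graph. Both yield spanning trees, leader election and aggregation. Only the second yields an MST [8, Corollaries 1.3 and 1.4].

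There is good reason to expect a fast MST algorithm on well-connected graphs too. In the CONGEST model, where a node may use all its edges in every round, MST takes $n^{o(1)}$ rounds on *expanders*, that is, graphs of constant conductance [10, 11]. Hence no polynomial CONGEST lower bound applies to them. Moreover, gossip matches CONGEST for MST in the worst case [8], and spreads a rumor on an expander in $O(\log n)$ rounds [12]. This leads to our question:

> **How far can the $\tilde O(D+\sqrt n)$ gossip bound for MST be improved on graphs of large conductance or weak conductance?**

On expanders, we show that it can be improved to $\tilde O(n^{1/4})$ and no further. Under weak conductance with a constant $c>1$, it cannot be improved by a polynomial factor.

### 1.1 Model

We use the GOSSIP-CONGEST model of [8]. The network is a simple connected graph. Nodes have distinct $O(\log n)$-bit IDs and know the IDs of their neighbors (the KT1 assumption). Edge weights are positive integers bounded by a fixed polynomial in $n$, and both endpoints of an edge know its weight.

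In each synchronous round, a node may call one neighbor, send it at most $B$ bits, and receive a reply of at most $B$ bits. A node answers all its callers, possibly with different replies. We assume $B\ge\log n$, and we take $B=\operatorname{polylog} n$ unless $B$ appears in a bound.

Our lower bounds give the algorithm extra power. Nodes may know the whole unweighted graph and share random bits, and a reply may depend on all calls received in the same round.

Throughout, $n$ is sufficiently large, $\varepsilon\in(0,1/2]$ is a fixed constant, and $\Delta\ge n^\varepsilon$ is an upper bound on the degrees. We set
$$\sigma=\min\{\Delta,\sqrt n\}.$$
Hidden constants and polylogarithmic factors may depend on $\varepsilon$. The choice $\Delta=n$, $\varepsilon=1/2$ covers all graphs. "W.h.p." means with probability at least $1-n^{-\gamma}$, for any desired constant $\gamma$.

### 1.2 Our Contributions

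**A lower bound on expanders (see Section 3.2).** We show that MST needs polynomially many gossip rounds on graphs where rumor spreading needs only logarithmically many.

**Theorem 1.1.** *Let $\Delta\ge n^\varepsilon$. A gossip algorithm that computes an MST with probability at least $2/3$ on all $n$-node graphs of conductance at least $1/30$ and maximum degree at most $\Delta$ needs $\Omega(\sqrt{\sigma/B})$ rounds.*

The hard graphs have $O(n)$ edges, so the obstacle is not their density.

**A matching algorithm (see Section 4).** Our algorithm meets this bound up to polylogarithmic factors whenever the conductance is at least $1/\operatorname{polylog} n$.

**Theorem 1.2.** *Suppose that $G$ has conductance at least $\phi$ and maximum degree at most $\Delta$, where $\Delta\ge n^\varepsilon$, and that the nodes know $n$, $\phi$ and $\Delta$. A gossip algorithm with $O(\log n)$-bit messages computes an MST w.h.p. in $\tilde O(\sqrt\sigma/\phi^2+1/\phi^3)$ rounds.*

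The complexity on expanders thus grows as $\sqrt\Delta$ until $\Delta=\sqrt n$, and then stays at $n^{1/4}$.

**Small diameter and weak conductance (see Sections 3.2 and 3.3).** The lower bound grows as the conductance falls, even at diameter three.

**Theorem 1.3.** *Let $0<\phi\le1/3$. A gossip algorithm that computes an MST with probability at least $2/3$ on all $n$-node graphs of diameter at most three and conductance at least $\phi$ needs*
$$\Omega\Big(\min\big\{(n/\phi)^{1/4}B^{-1/2},\ (n/B)^{1/3}\big\}\Big)\ \text{rounds}.$$

For $\phi=n^{-1/3}$ this is $\tilde\Omega(n^{1/3})$, which exceeds the CONGEST complexity $\tilde\Theta(n^{1/4})$ at diameter three [17, 18].

**Theorem 1.4.** *Fix $c>1$. On $n$-node graphs with $\Phi_c=\Omega(1/\log n)$ and diameter $O(\log n)$, computing an MST with probability at least $2/3$ needs $\Omega(\sqrt{n/(B\log n)})$ rounds, both by gossip and in CONGEST.*

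On these graphs the rumor spreading algorithm of [8] takes $O(\log^2 n)$ rounds, yet the MST algorithm of [8] is optimal up to polylogarithmic factors. Table 1 summarizes the comparison.

*Table 1. Rounds needed for MST with $\operatorname{polylog} n$-bit messages.*

| Graph class | CONGEST | Gossip, earlier | Gossip, this work |
|---|---|---|---|
| Conductance $\ge 1/30$, degree $\le\Delta$, with $\Delta\ge n^\varepsilon$ | $n^{o(1)}$ [10, 11] | $\tilde O(\sqrt n)$ [8], or $\Delta n^{o(1)}$ by simulation | $\tilde\Theta(\min\{\sqrt\Delta,n^{1/4}\})$ |
| Diameter 3 | $\tilde\Theta(n^{1/4})$ [17, 18] | $\tilde O(\sqrt n)$ [8] | $\tilde\Omega(n^{1/3})$ |
| $\Phi_c=\Omega(1/\log n)$, constant $c>1$ | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt n)$ [8] | $\tilde\Omega(\sqrt n)$ |

**Application (see Section 5).** In *permutation routing*, each node holds at most one $O(\log n)$-bit packet addressed to an ID, and each node is the destination of at most one packet.

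**Corollary 1.5.** *Under the assumptions of Theorem 1.2, permutation routing takes $\tilde O(\sigma/\phi^2+1/\phi^3)$ gossip rounds w.h.p. On the graph class of Theorem 1.1, solving it with probability at least $2/3$ needs $\Omega(\sigma/B)$ rounds.*

### 1.3 Technical Overview

**Lower bounds (see Section 3).** Conductance counts edges, whereas gossip bandwidth counts callers. A clique on $\sqrt n$ hubs has enough edges to turn an $n$-node graph into an expander, but it carries only $\sqrt n$ calls per round.

Against a $T$-round algorithm, we attach $\Theta(n/T)$ paths of length $\Theta(T)$ to such hubs. The weights force one bit to travel between the ends of each path. The paths are too slow to deliver these bits, so the hubs must carry them. This gives $n/T=\tilde O(T\sqrt n)$, and hence $T=\tilde\Omega(n^{1/4})$.

**The algorithm (see Section 4).** Take $\sigma=\sqrt n$ and constant conductance. We show that bandwidth $\tilde\Omega(\sqrt n)$ is always available and can be set up in $\tilde O(n^{1/4})$ rounds. To do so, we launch $\tilde O(\sqrt n)$ random walks from evenly spread starting points and use them as the edges of a virtual expander.

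Many walks may pass through one node, which cannot afford to call all of their next nodes. However, at most $\sqrt n$ nodes are heavily loaded, and each edge carries $\tilde O(1/\sqrt n)$ walks per step in expectation. So a heavily loaded node has only $\tilde O(1)$ hops to other such nodes. All its remaining hops can be served by calls from the other endpoint.

Those endpoints must first learn that they should call. A node with at most about $n^{1/4}$ hops tells them one at a time. At most $n^{1/4}$ nodes have more hops, and these broadcast their IDs so that their neighbors can poll them.

Finally, we run Borůvka's algorithm. Large fragments are cut into $O(n^{3/4})$ pieces of depth $\tilde O(n^{1/4})$. The virtual expander combines one value per piece in $\tilde O(n^{3/4}/\sqrt n)$ rounds. Thus the setup, the work inside pieces and the work between pieces all cost $\tilde O(n^{1/4})$.

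### 1.4 Related Work and Comparison

The closest work is [8], which builds on the small-message gossip algorithm of Ghaffari and Kuhn [9] and the MST algorithm of Gmyr and Pandurangan [13]. Izumi, Kitamura and Masuzawa [15] recently improved the time–message trade-off for MST in KT1 CONGEST. Their round bound retains a $\sqrt n$ term. We know of no earlier polynomial lower bound for gossip-based MST on expanders.

Our lower bounds use the long paths of Peleg and Rubinovich [19] and the moving-cut simulation of Das Sarma et al. [7]. Joining hubs by a clique follows the diameter-three construction of Lotker, Patt-Shamir and Peleg [18]. What we add is many independent instances that compete for the hubs' calls. Theorem 1.4 uses the classical tree-over-paths graph, and its new content is that attaching a clique makes the weak conductance large.

Embedding random graphs by random walks, and routing through a hierarchy of them, is due to Ghaffari, Kuhn and Su [10]. Chang and Saranurak [6] used hierarchies of constant depth. These embeddings may use every edge in every round. Our main algorithmic contribution is an embedding that gossip can both build and operate efficiently (Lemmas 4.1 and 4.2).

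The other ingredients are known. Summing by hashed keys appears, for example, in [2], and splitting fragments into shallow pieces in [14]. Finding outgoing edges by cancellation comes from [1, 16].

## 2 Preliminaries

Let $d=\lceil C\log n\rceil$ for a sufficiently large constant $C$. We use the following tail bounds.

**Lemma 2.1.**

1. *If $X$ is a sum of $d$-wise independent indicators and $\mathbb EX\le\mu$, then $\Pr[X\ge d+2\mu]\le2^{-d}$.*
2. *If $X$ is a sum of independent indicators and $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.*
3. *Let $\mathcal L$ be the Laplacian of a multigraph on $p\ge 2$ nodes whose edges are drawn independently. If the second smallest eigenvalue satisfies $\lambda_2(\mathbb E\mathcal L)\ge d/4$, then $\Pr[\lambda_2(\mathcal L)\le d/8]\le p\,e^{-d/64}$.*

Item 1 is Markov's inequality applied to $X(X-1)\cdots(X-d+1)$, whose expectation is at most $\mu^d$. Item 2 is the Chernoff bound. Item 3 is the matrix Chernoff bound [21] on the space orthogonal to the constant vector, since the Laplacian of one edge has norm at most 2.

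### 2.1 Conductance and Weak Conductance

Let $\operatorname{vol}(U)$ be the sum of the degrees in $G$ of the nodes of $U$. For $S\subseteq V$, put
$$\Phi(S)=\min_{\emptyset\ne U\subsetneq S}\frac{|E(U,S\setminus U)|}{\min\{\operatorname{vol}(U),\operatorname{vol}(S\setminus U)\}}.$$
The *conductance* of $G$ is $\Phi(V)$. Its *weak conductance* is
$$\Phi_c=\min_{v\in V}\ \max_{S\ni v,\ |S|\ge n/c}\Phi(S).$$

A *lazy walk* stays put with probability $1/2$, and otherwise moves to a uniformly random neighbor. If the conductance is at least $\phi$, then after $\tau=\Theta(\phi^{-2}\log n)$ steps from any start, the probability of being at $v$ is within a factor 2 of $\deg(v)/(2|E|)$ [20]. We may assume $\phi\ge n^{-2}$, as every connected graph has at least this conductance.

### 2.2 Communication Primitives

We describe algorithms with $\operatorname{polylog} n$-bit messages. Splitting these into $O(\log n)$-bit messages changes only polylogarithmic factors.

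**Owned edges.** Suppose that every edge of a subgraph is *owned* by one of its endpoints, and that no node owns more than $j$ edges. Then $j$ gossip rounds carry one message in each direction over every edge of the subgraph: each node calls along the edges it owns [8, Section 4.1].

**A shallow tree.** Uniform push-pull gossip spreads a rumor in $O(\log n/\phi)$ rounds w.h.p. [12]. Spreading the largest ID in this way gives a rooted spanning tree $\mathcal T$ of depth at most $h=O(\log n/\phi)$ [8, Section 2.3]. Each child owns the edge to its parent. By pipelining, any $j$ items can be broadcast over $\mathcal T$ in $O(h+j)$ rounds. In particular, the root can supply fresh shared random bits.

## 3 Lower Bounds

### 3.1 Layered Networks

A *layered network* has $b$ blocks with $L$ columns each, and every node lies in one column of one block. Each block contains $\Gamma$ disjoint paths, which visit its columns in order, with one node per column. The nodes on no path induce a connected graph, the *backbone*. Apart from its path edges, a path node has exactly one edge, its *spoke*. This edge leads to a backbone node in the same column.

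For $L\ge2$, an input $x\in\{0,1\}^{b\Gamma}$ gives one bit to each path and determines the weights:

- Path edges and backbone edges have weight 1.
- The first spoke of a path has weight 2 if its bit is 0, and weight 4 otherwise.
- The last spoke of a path has weight 3, and its other spokes have weight 5.

Every MST joins each path to the backbone by its lightest spoke only. So the output of the last node of a path reveals the path's bit. Initially, the bits of a block are known only in its first column.

A *step* is a CONGEST round, or one half of a gossip round (the calls or the replies). An empty call or reply counts as a message. Let $A^j_s$ be the set of nodes in the first $s$ columns of block $j$. A message sent in step $s$ *escapes* block $j$ if it goes from $A^j_s$ to a node outside $A^j_{s+1}$.

**Lemma 3.1.** *Suppose that an algorithm runs for at most $L-2$ steps and, for every $x$, computes an MST with probability at least $2/3$. Suppose also that in every execution, some block has at most $M$ escaping messages, where $M\ge1$. Then $\Gamma=O(MB)$.*

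*Proof.* Fix the random bits so that the algorithm is correct on at least $2/3$ of all inputs. Encode each such input by three things: a block $j$ with at most $M$ escaping messages, the bits of all other blocks, and a list of those messages. The list gives the step, sender, receiver and content of each message, so it takes $O(MB)$ bits.

We claim that the encoding determines the states of all nodes outside $A^j_{s+1}$ after $s$ steps. This holds for $s=0$. For $s\ge1$, consider a message received in step $s$ by a node outside $A^j_{s+1}$. If the sender is outside $A^j_s$, its state is known by induction. Otherwise the message escapes, so it is on the list. This proves the claim.

The encoding therefore determines the outputs in column $L$ of block $j$, and hence all of $x$. Thus
$$\tfrac23\,2^{b\Gamma}\le b\cdot2^{(b-1)\Gamma}\cdot2^{O(MB)}.$$
Since $\log b\le B$, the lemma follows. ∎

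### 3.2 Graphs with Large Conductance

Let $Q$ be a connected graph on $\ell\le n/4$ nodes, called *hubs*, and let $L$ divide $\ell$. The layered network $G(Q,L)$ has $b=\ell/L$ blocks and
$$\Gamma=\lfloor n/\ell\rfloor-1\ge n/(2\ell)$$
paths per block. Each column contains one hub, where all spokes of that column end. The hubs are joined as in $Q$.

Fewer than $\ell$ nodes remain. We attach them as leaves to distinct hubs, each in the column of its hub. The non-hub neighbors of a hub are its *satellites*. A hub has at most $n/\ell$ satellites, each of degree at most 3.

**Lemma 3.2.** *Suppose that $Q$ has maximum degree at most $\delta$, and that every set of $j\le\ell/2$ hubs has at least $\alpha j$ outgoing edges in $Q$. Then $G(Q,L)$ has conductance at least $\min\{1/3,\ \alpha/(\delta+4n/\ell)\}$.*

*Proof.* Take any cut, and let $U$ be a side that contains $j\le\ell/2$ hubs. Let $y$ be the number of satellites in $U$ whose hub is outside $U$. The cut has at least $\alpha j+y$ edges, while $\operatorname{vol}(U)\le j(\delta+4n/\ell)+3y$. ∎

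**Lemma 3.3.** *Let $T\ge1$ and $L=2T+2$. If a $T$-round gossip algorithm computes an MST of $G(Q,L)$ with probability at least $2/3$ for every $x$, then $\Gamma=O(T^2B)$.*

*Proof.* An edge at a satellite stays within one column or joins consecutive columns of a block. So only messages between two hubs can escape.

Each such message belongs to a call made by a hub, so there are at most $2\ell T$ of them. Each escapes only its sender's block. Some block therefore has at most $2\ell T/b=2LT$ escaping messages, and Lemma 3.1 applies. ∎

We can now prove the two lower bounds. In both, we may assume that the algorithm runs for $1\le T\le\sqrt n$ rounds, and we set $L=2T+2\le4T$.

*Proof of Theorem 1.1.* Let $\ell$ be the least multiple of $L$ that is at least $4n/\sigma$. Since $L\le4\sqrt n\le4n/\sigma$, we have $\ell\le8n/\sigma\le n/4$.

Put $a=\sigma/4$, and form $Q$ by including each possible edge independently with probability $a/\ell$. By Lemma 2.1, w.h.p. all degrees are at most $3a$. A fixed set of $j\le\ell/2$ hubs has fewer than $aj/4$ outgoing edges with probability at most $e^{-aj/16}$. There are at most $n^j$ such sets, and $a\ge n^\varepsilon/4$. So some $Q$ satisfies Lemma 3.2 with $\delta=3a$ and $\alpha=a/4$.

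For this $Q$, the network $G(Q,L)$ has $O(n)$ edges and maximum degree at most $3\sigma/4+\sigma/4\le\Delta$. Its conductance is at least
$$\frac{\sigma/16}{3\sigma/4+\sigma}>\frac1{30}.$$
Finally, $\Gamma\ge\sigma/16$, so Lemma 3.3 gives $\sigma=O(T^2B)$. ∎

*Proof of Theorem 1.3.* Let $\ell$ be the least multiple of $L$ that is at least $5\sqrt{n\phi}$, and let $Q$ be a clique. Then $G(Q,L)$ has diameter three. Lemma 3.2, with $\delta=\ell$ and $\alpha=\ell/2$, shows that its conductance is at least
$$\min\Big\{\frac13,\ \frac1{2+8/(25\phi)}\Big\}\ge\phi.$$
By Lemma 3.3,
$$n\le2\ell\Gamma=O\big((\sqrt{n\phi}+T)\,T^2B\big).$$
Hence $T^2B=\Omega(\sqrt{n/\phi})$ or $T^3B=\Omega(n)$. ∎

### 3.3 Graphs with Large Weak Conductance

Weak conductance lets each node choose its own well-connected set. A short path into a large clique is such a set, whatever the rest of the graph looks like.

*Proof of Theorem 1.4.* Suppose that the algorithm takes $1\le S\le\sqrt n$ steps. Let $L$ be the least power of two with $L\ge S+2$. Let $\Gamma$ be the largest power of two with $2\Gamma L\le(1-1/c)n$. Then $\Gamma=\Omega(n/S)$, and in particular $\Gamma\ge2$.

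Take one block of $\Gamma$ paths. Make its path nodes, listed column by column, the leaves of a complete binary tree. Put each internal node in the column of its rightmost leaf. The remaining nodes, at least $n/c$ of them, form a clique $K$ in column $L$. Join the root to one node of $K$. This is a layered network of diameter $O(\log n)$, and all degrees outside $K$ are at most 3.

A message escaping in step $s$ must go from a child to a parent that has leaves on both sides of the end of column $s$. That parent is an ancestor of the last leaf of column $s$. So $O(\log n)$ messages escape per step. Lemma 3.1 gives $n/S=O(SB\log n)$, which is the claimed bound.

It remains to bound $\Phi_c$. For $v\notin K$, let $P$ be the node set of the tree path from $v$ to the root. For $v\in K$, let $P=\emptyset$. The set $K\cup P$ is connected and contains $v$, and $\operatorname{vol}(P)=O(\log n)$.

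Consider a cut of $K\cup P$, and let $U$ be a side with $j\le|K|/2$ clique nodes. The cut has at least $\max\{1,j|K|/2\}$ edges, while $\operatorname{vol}(U)\le j|K|+O(\log n)$. Hence $\Phi(K\cup P)=\Omega(1/\log n)$. ∎

## 4 MST in $\tilde O(\min\{\sqrt\Delta,n^{1/4}\})$ Rounds on Expanders

In Section 4.1 we embed a virtual expander that gossip can operate cheaply. In Section 4.2 we use it to sum values by key. In Section 4.3 we compute the MST. Every procedure runs for a number of rounds fixed in advance from $n$, $\phi$ and $\Delta$.

Let $r=\lceil2/\varepsilon\rceil$. Let $q$ be the largest power of two with $q^r\le n/\sigma$, and put $k=q^r/2$. Then
$$2\le q\le\sqrt\sigma\qquad\text{and}\qquad2\sigma\le n/k=O(\sigma).$$

### 4.1 Embedding an Expander

**Portals.** We list the nodes in a depth-first preorder of $\mathcal T$ in two ways. In the *source list*, each node has one slot. In the *target list*, node $v$ has $\deg(v)$ consecutive slots. We cut each list into $k$ intervals whose lengths differ by at most one. Source intervals contain at least $\sigma$ nodes and $O(\sigma)$ nodes.

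Each of the $2k$ intervals is represented by a virtual node, its *portal*. The portal is simulated by the lowest common ancestor of the nodes that have a slot in the interval.

In either list, the slots of a subtree form a contiguous range. By one convergecast and one top-down pass, every node learns its own slots and the ranges of its subtree and its children's subtrees. This takes $O(h)$ rounds, and lets nodes forward messages between a slot and its portal.

An interval uses the tree edge above a subtree only if it meets the subtree's range without being contained in it. Therefore
$$\text{each tree edge is used by at most two intervals of each list.}\tag{1}$$

An *overlay* is a multigraph on portals. A *round* on an overlay sends one message in each direction along each of its edges. An overlay is *good* if its degrees are at most $10d$ and its Laplacian satisfies $\lambda_2\ge1$.

**Walks.** Each source portal launches $d$ independent walks. A walk proceeds in three parts:

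1. It descends $\mathcal T$ to a uniformly random node of the portal's interval.
2. It takes $\tau$ lazy steps in $G$.
3. It picks a uniformly random target slot of the node it has reached, and climbs $\mathcal T$ to that slot's portal.

The overlay $H_0$ has one edge per walk, joining its two portals. We call a move along an edge in part 2 a *hop*.

**Analysis.** Fix one of the $\tau$ lazy steps. Let $X(v)$ be the number of hops into or out of $v$ in this step. Assign each hop to the endpoint with the smaller value of $X$, breaking ties by ID. Call a node *busy* if more than $3d\sqrt\sigma$ hops leave it in this step.

**Lemma 4.1.** *W.h.p., in every lazy step, each node is assigned at most $3d$ hops, and at most $\sqrt\sigma$ nodes are busy.*

*Proof.* The expected number of walks that begin part 2 at $v$ is at most $d/\sigma\le(d/\sigma)\deg(v)$. The degree vector is invariant under a lazy step, so the bound $(d/\sigma)\deg(v)$ holds at all later steps too. Hence, in one step, the expected number of hops over any edge is at most $d/\sigma$, counting both directions.

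Call $v$ *heavy* if $\mathbb EX(v)>d$. If $\sigma=\Delta$, no node is heavy. Otherwise $\sigma=\sqrt n$ and $2k\le\sigma$. Since $\sum_v\mathbb EX(v)\le2dk$, at most $\sigma$ nodes are then heavy. In either case, the expected number of hops between a given node and heavy nodes is at most $\sigma\cdot d/\sigma=d$.

The walks are independent, and each makes at most one hop per step. By Lemma 2.1, w.h.p. both of the following hold:

- Every node that is not heavy has $X(v)\le3d$.
- Every node has at most $3d$ hops to or from heavy nodes.

If $X(v)\le3d$, then $v$ is assigned at most $3d$ hops. If $X(v)>3d$, then the other endpoint $u$ of any hop assigned to $v$ has $X(u)\ge X(v)>3d$. So $u$ is heavy, and again there are at most $3d$ such hops.

Finally, a busy node is heavy, so busy nodes exist only if $2k\le\sigma$. As there are at most $dk$ hops, at most $k/(3\sqrt\sigma)\le\sqrt\sigma$ nodes are busy. ∎

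**Lemma 4.2.** *W.h.p., $H_0$ is good and can be built in $\tilde O(\tau(\sqrt\sigma+h))$ gossip rounds. After that, one round on $H_0$ takes $\tilde O(\tau)$ gossip rounds.*

*Proof.* By the choice of $\tau$, each walk ends at any given target portal with probability between $1/(4k)$ and $4/k$. By Lemma 2.1, w.h.p. every target portal receives at most $9d$ walks. Every source–target pair has expected multiplicity at least $d/(4k)$, and the Laplacian of $K_{k,k}$ has $\lambda_2=k$. So $\lambda_2(\mathbb E\mathcal L)\ge d/4$, and $H_0$ is good w.h.p. by Lemma 2.1.

We now run the walks, with each node recording the predecessor and successor of every walk at every step. By (1), each tree edge carries $O(d)$ walks in parts 1 and 3. These parts therefore take $\tilde O(h)$ rounds.

In a lazy step, every node first draws the moves of the walks it holds. A node that is not busy calls the recipients one at a time. The busy nodes broadcast their IDs over $\mathcal T$. Every node then calls each busy node that is its neighbor, and receives in reply the walks sent to it.

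By Lemma 4.1, each edge carries at most $6d$ hops, and the step takes $\tilde O(\sqrt\sigma+h)$ rounds. Repeating the same calls lets the endpoints of each hop exchange their values of $X$. Both then know to whom the hop is assigned.

To simulate a round on $H_0$, we replay the walks forward and then backward. In each lazy step, every node calls along the at most $3d$ hops assigned to it. The total is $\tilde O(\tau+h)=\tilde O(\tau)$ rounds. ∎

### 4.2 Summing by Key

We next give $H_0$ enough structure for routing. A *link* is a recorded path in an overlay, which can be used in either direction.

**Lemma 4.3.** *Let $H$ be a good overlay on $p$ portals, split into $q$ classes of equal size, where each portal knows its class. W.h.p., $\tilde O(q)$ rounds on $H$ suffice to construct:*

1. *A link from every portal to some member of every class. Each portal is the far end of $\tilde O(q)$ links, and sending one message along all links takes $\tilde O(q)$ rounds on $H$.*
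2. *A good overlay on each class, if $p>q$. One round on all these overlays takes $\tilde O(1)$ rounds on $H$.*

*Proof.* Consider the walk on $H$ with transition matrix $W=I-\mathcal L/(20d)$. This matrix is symmetric and stochastic. Its eigenvalues are nonnegative, and the second largest is at most $1-1/(20d)$. With $s=\lceil20d\ln(2n)\rceil$, we get
$$\frac1{2p}\le W^t(u,v)\le\frac3{2p}\qquad\text{for all }u,v\text{ and all }t\ge s.\tag{2}$$

Each portal launches $J=4qd$ independent walks of length $2s$. The expected number of walks at any portal at any step is $J$, so w.h.p. the actual number is $O(J)$. Running or replaying all walks thus takes $\tilde O(q)$ rounds. Each walk reports back the class in which it ended.

By (2), a portal expects at least $2d$ of its walks to end in each class. W.h.p., at least $d$ do. Keeping one walk per class proves item 1.

For item 2, each portal keeps the first $d$ of its walks that ended in its own class. These form the new edges, with loops discarded. Condition on the classes in which all walks ended. The endpoints remain independent, and by (2) each is within a factor 3 of uniform in its class.

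A portal thus expects at most $3d$ incoming edges, so w.h.p. its degree is at most $8d$. Every pair in a class of size $p'=p/q$ has expected multiplicity at least $2d/(3p')$. Hence $\lambda_2(\mathbb E\mathcal L)\ge2d/3$, and the new overlays are good w.h.p.

To bound their cost, drop the conditioning and let $C(u)$ be the class of $u$. The expected number of walks that are at $w$ at step $t$ and end in their launcher's class is
$$J\sum_uW^t(u,w)\,W^{2s-t}(w,C(u)).$$

- If $t\le s$, the second factor is at most $3/(2q)$, and the first factors sum to 1.
- If $t\ge s$, the first factor is at most $3/(2p)$, and the second factors sum to $p/q$.

In both cases the expectation is at most $3J/(2q)=6d$. W.h.p., each portal holds $O(d)$ such walks at each step, so replaying them takes $\tilde O(1)$ rounds. ∎

An *item* is a key together with a value in a fixed finite field, both of $O(\log n)$ bits.

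**Proposition 4.4.** *After a setup of $\tilde O(\tau(\sqrt\sigma+h))$ gossip rounds, the following holds w.h.p. Suppose that the nodes of each source interval hold at most $\Lambda$ items in total, for a known $\Lambda$ with $q\le\Lambda\le n$. Then in $\tilde O(\tau\Lambda)$ rounds, the holder of each item learns the sum of all values with that item's key.*

*Proof.* Name the $q^r$ portals by the vectors in $[q]^r$. A *level-$i$ cell* is a class of portals that agree in their first $i$ coordinates. Build $H_0$ on the single level-0 cell. For $i=1,\dots,r$, apply Lemma 4.3 in parallel to all level-$(i-1)$ cells, using their level-$i$ cells as classes.

Since $r$ is constant, a round on the overlays of any level costs $\tilde O(1)$ rounds on $H_0$. Together with Lemma 4.2 and $q\le\sqrt\sigma$, this gives the setup time.

To process the items, first move them to their source portals. By (1) and pipelining, this takes $O(h+\Lambda)$ rounds. The root broadcasts fresh, mutually independent hash functions $g_1,\dots,g_r$ from keys to $[q]$. Each is $d$-wise independent and has an $O(\log^2n)$-bit seed.

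There are $r$ stages. In stage $i$, every portal merges its items with equal keys by adding their values. It sends each resulting item along its link to the level-$i$ cell whose $i$th coordinate is $g_i(\text{key})$.

Suppose that each portal starts the stage with $\tilde O(\Lambda)$ items. Its set of keys is independent of $g_i$, so by Lemma 2.1 each link gets $\tilde O(\Lambda/q)$ items w.h.p. By Lemma 4.3, the stage takes $\tilde O(\Lambda)$ rounds on $H_0$, and each portal again receives $\tilde O(\Lambda)$ items.

After stage $r$, all items with key $z$ are at portal $(g_1(z),\dots,g_r(z))$, which adds them up. Reversing all transmissions returns the sum to every holder at the same cost. ∎

### 4.3 Computing the MST

We maintain a forest $F$ contained in the MST, whose trees are called *fragments*. Each fragment is labeled by the ID of one of its nodes, its *leader*. Every node knows its label and its edges in $F$, and owns $O(\log n)$ of these edges. So a CONGEST round on $F$ takes $O(\log n)$ gossip rounds.

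**Lemma 4.5.** *Suppose that every node holds a field element. After the setup of Proposition 4.4, every node can learn the sum over its fragment in $\tilde O(\tau\sqrt\sigma)$ rounds, w.h.p.*

*Proof.* Mark each node independently with probability $1/\sqrt\sigma$, and let $R=\lceil d\sqrt\sigma\rceil$. Run a breadth-first search in $F$ from all marked nodes for $R$ steps. Each node joins the first search tree that reaches it.

In a fragment with at least $R$ nodes, every node has at least $R$ nodes within distance $R$. W.h.p. one of them is marked, so the whole fragment is reached. A smaller fragment is either wholly reached or has no mark. In the latter case its nodes know that they were not reached, and they compute the sum on a search tree grown from the leader.

In every other fragment, each search tree gathers its sum at its marked root. The root creates an item whose key is the fragment label. A source interval has $O(\sigma)$ nodes, so w.h.p. it holds $O(\sqrt\sigma)$ items. Proposition 4.4 gives each root the sum over its fragment, and the root passes it down its search tree. ∎

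The lemma also lets one node announce a value to its fragment, with all other nodes contributing zero.

*Proof of Theorem 1.2.* Encode the weight of an edge $e$, followed by its two IDs in increasing order, as an integer $\rho(e)\le N$, where $N=\operatorname{poly}(n)$. These *ranks* are distinct and respect the weights, and both endpoints can compute them. We compute the MST for the ranks. We work in a prime field of size polynomial in $n$ and larger than $Nn^{C}$.

Start with singleton fragments, and repeat the following two operations for $O(\log n)$ phases.

*Finding the lightest outgoing edge.* Suppose that all nodes of a fragment know a threshold $\theta$. The root of $\mathcal T$ broadcasts a fresh random field element $z$. For each incident edge $e$ with $\rho(e)\le\theta$, a node adds $z^{\rho(e)}$ to its value if it has the smaller ID, and subtracts it otherwise.

In the sum over the fragment, internal edges cancel. What remains is a polynomial in $z$ of degree at most $N$. It is a nonzero polynomial exactly when some outgoing edge has rank at most $\theta$, and it then vanishes at $z$ with probability at most $n^{-C}$. A binary search on $\theta$, using Lemma 4.5 $O(\log n)$ times, tells each fragment its lightest outgoing edge, if it has one.

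*Merging.* Each leader flips a coin and announces the result to its fragment. In a tails fragment, the inner endpoint of the lightest outgoing edge calls the outer endpoint and learns its coin and label. If that coin is heads, the caller announces the label to its own fragment and notifies the outer endpoint. At the end of the phase, the tails fragment adopts this label, and the edge joins $F$ with the caller as its owner.

Every added edge is the lightest across a cut, so it belongs to the MST. A node gains at most one owned edge per phase. While at least two fragments remain, each gives up its label with probability $1/4$. The expected number of fragments in excess of one therefore shrinks by a factor of at least $4/3$ per phase. By Markov's inequality, a single fragment remains w.h.p. after $O(\log n)$ phases.

The algorithm performs one setup and $O(\log^2n)$ fragment sums. Its running time is
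$$\tilde O\big(\tau(\sqrt\sigma+h)\big)=\tilde O\big(\sqrt\sigma/\phi^2+1/\phi^3\big).\qquad∎$$

## 5 Application: Permutation Routing

*Proof of Corollary 1.5.* Encode packets as nonzero field elements. Each sender creates an item whose key is the destination and whose value is the packet. Every node also creates an item with its own ID as the key and value zero. Proposition 4.4, with $\Lambda=O(\sigma)$, delivers all packets in the stated time.

For the lower bound, suppose that the algorithm takes $1\le T\le n$ rounds. Use the construction in the proof of Theorem 1.1 with $L=1$. Each block now has one hub and $\Gamma=\Omega(\sigma)$ one-node paths. Let each path node send one input bit to the corresponding node of the next block, cyclically.

All edges between blocks join hubs, so in every execution some block sends at most $2T$ messages to other blocks. These messages, together with the inputs of the other blocks, determine the execution outside that block. On a correctly solved input they therefore determine its $\Gamma$ bits. The counting in Lemma 3.1 gives $\Gamma=O(TB)$. ∎

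## 6 Conclusion

On expanders with degree bound $\Delta\ge n^\varepsilon$, gossip-based MST takes $\tilde\Theta(\min\{\sqrt\Delta,n^{1/4}\})$ rounds. Allowing only one call per round thus has a polynomial cost relative to CONGEST, although the two models agree on MST in the worst case. For constant $c>1$, weak conductance $\Omega(1/\log n)$ does not help MST by any polynomial factor.

Our bounds do not match when the conductance is polynomially small. With unrestricted degrees and $\phi\ge n^{-1/3}$, the lower bound is $\tilde\Omega((n/\phi)^{1/4})$, while our algorithm depends on $\phi$ more strongly. The exponent for diameter three also remains open between $1/3$ and $1/2$. Finally, rumor spreading is fast on all our hard graphs, so our results do not decide the $\tilde\Omega(D+\sqrt n)$ rumor spreading conjecture of [8].
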